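\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithmic, algorithm}
\usepackage{booktabs, enumerate, xspace}

\newcommand{\algname}{\textsc{DT-FO}\xspace}
\newcommand{\dtgo}{\textsc{DT-GO}\xspace}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Decentralized Optimization with Arbitrary Delays:\\ The Optimal Rate under Unequal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
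\maketitle

\begin{abstract}
We study non-convex stochastic optimization over directed networks with delays, where nodes differ in gradient noise and computing speed.
The best known rates share their leading term with centralized Stochastic Gradient Descent (SGD), and that term depends on the root mean square of the nodes' noise levels.
We show that this dependence is not optimal when the local objectives are smooth.
If each node filters its gradients over its own time window, the root mean square is replaced by the normalized Lorentz $\ell_{1,4/3}$ norm of the noise levels.
On $N$ nodes, this saves up to a factor of order $N$ in time.
We also prove a lower bound for all randomized algorithms, which shows that the new leading term is optimal up to a universal constant, for every network and every noise profile.
\end{abstract}

\section{Introduction}
Decentralized optimization asks a group of nodes to fit one model to data that stays where it was collected, as in sensor networks and collaborative learning.
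There are $N$ nodes, joined by the links of a directed graph, and Node $n$ can sample noisy gradients of a function $f_n:\R^d\to\R$.
Together, they look for a stationary point of
\begin{equation}\label{eq:objective}
    f(x) \coloneqq \frac1N\sum_{n=1}^N f_n(x).
\end{equation}

Gradient methods for \eqref{eq:objective} go back to \cite{tsitsiklis,nedic}.
On directed graphs, they rely either on out-degree information \cite{sgp} or on a correction by the stationary distribution of the gossip matrix \cite{mai}.
Ortega and Jafarkhani \cite{dtgo} used the second approach in \dtgo, an algorithm that tolerates arbitrary fixed link delays.
They assume that every $f_n$ is $L$-smooth, and that the stochastic gradients at Node $n$ have variance at most $\sigma_n^2$ and second moment at most $G^2$.
Their main theorem bounds the mean squared gradient norm over $T$ iterations by
\begin{equation}\label{eq:dtgo}
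    \mathcal O\left(\bar\sigma\sqrt{\frac{LF_0}{NT}}
    +\left(\frac{\norm{D}_2GLF_0}{cT}\right)^{2/3}+\frac{LF_0}{T}\right),
    \qquad \bar\sigma^2\coloneqq\frac1N\sum_{n=1}^N\sigma_n^2,
\end{equation}
where $F_0$ is the initial suboptimality, and $D$ and $c$ depend on the network.

The higher order terms in \eqref{eq:dtgo} are now well understood.
The follow-up \cite{dtgo-tv} needs neither bounded gradients nor repeated gossip.
Liang et al.\ \cite{liang} obtain a nearly optimal $1/T$ term for row-stochastic gossip, as Lu and De Sa \cite{lu} did for undirected graphs.
Tyurin and Richt\'arik \cite{amelie} allow arbitrary communication and computation times, and Tyurin \cite{leon} treats bandwidth limits.
For problem \eqref{eq:objective}, all of these works keep the leading term of centralized minibatch SGD.
That term is known to be necessary when the nodes are equally noisy and equally fast \cite{arjevani,lu,liang}.
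It is also necessary for nodes of unequal speed if only the average $f$ is assumed smooth \cite{amelie}.

The closest work on unequal noise is by Chen, Wei and Luo \cite{chen}.
They let noisier nodes draw more samples, and characterize the \emph{total} sample complexity in their setting by the arithmetic mean of the $\sigma_n$.
Reallocating samples does not by itself save time, because the network waits for the largest batch.
Indeed, if no node draws more than $B$ samples, the averaged gradient has worst-case variance at least $\bar\sigma^2/(NB)$.

In this paper, we improve the leading term of \eqref{eq:dtgo} and determine its optimal form.
With the nodes sorted so that $\sigma_1\ge\dots\ge\sigma_N$, the factor $\bar\sigma$ is replaced by
\begin{equation}\label{eq:intro-star}
    \frac1N\left(\sum_{n=1}^N n^{1/3}\sigma_n^{4/3}\right)^{3/4}.
\end{equation}
This quantity can be smaller than $\bar\sigma$ by a factor $\sqrt N$.
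It never exceeds the arithmetic mean, and can be smaller than it by an unbounded factor.
Our algorithm, \algname (Delay Tolerant Filtered Optimization), attains it with at most one stochastic gradient per node and round.
It can use the gossip step of \dtgo, and then it improves \eqref{eq:dtgo} under the same assumptions.
It can also use relays, which in addition remove the bounded-gradient assumption and the $T^{-2/3}$ term (Theorem~\ref{th:upper}).
No algorithm can improve on \eqref{eq:intro-star} by more than a universal constant, even with free and instantaneous communication (Theorem~\ref{th:lower}).

\section{Setup and proposed algorithm}
\subsection{Problem setup}
The graph is fixed and strongly connected, and time is divided into rounds.
A message broadcast by Node $m$ in round $t$ is available to an out-neighbor $n$ in round $t+\tau_{mn}$, where $\tau_{mn}\ge1$ is an arbitrary integer.
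Node $n$ needs $h_n\ge1$ rounds to compute a stochastic gradient, with $h_n$ an integer.
The setting of \cite{dtgo} is $h_n=1$.
All nodes start from the same point $x_0$.

\begin{definition}[Noise levels]\label{def:noise}
    The noise level of Node $n$ is $s_n\coloneqq\sigma_n\sqrt{h_n}$.
    We number the nodes so that $s_1\ge\dots\ge s_N$, and set
    \[
        \bar s\coloneqq\left(\frac1N\sum_{n=1}^N s_n^2\right)^{1/2},
        \qquad
        s_\star\coloneqq\frac1N\left(\sum_{n=1}^N n^{1/3}s_n^{4/3}\right)^{3/4}.
    \]
\end{definition}
The number $Ns_\star$ is the Lorentz $\ell_{1,4/3}$ quasi-norm of $(s_n)$.
We have
\begin{equation}\label{eq:means}
    \frac{\bar s}{\sqrt N}\le s_\star\le\frac1N\sum_{n=1}^N s_n\le\bar s .
\end{equation}
The first inequality holds because the $\ell_{4/3}$ norm dominates the $\ell_2$ norm.
For the second, write $n^{1/3}s_n^{4/3}=(ns_n)^{1/3}s_n$ and use $ns_n\le\sum_m s_m$.

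As in \cite{dtgo}, we assume that a warm-up period has been completed and that the problem constants may be used for tuning.
During the warm-up, nodes forward dictionaries indexed by node identifiers.
Attaching $s_n$ to the entry of Node $n$ lets every node compute $s_\star$ and its own rank.

\subsection{Algorithm design}
Node $n$ contributes $f_n/N$ to the objective, and this function is $(L/N)$-smooth.
A small set of nodes can therefore report old gradients without much harm.
Noisy nodes can use this slack to average over long windows.
Related ideas appear in gradient sliding \cite{lan}, which evaluates different summands at different frequencies, and in the view of momentum as a trade of variance for lag \cite{cutkosky}.

We give Node $n$ the window
\begin{equation}\label{eq:windows}
    w_n\coloneqq\frac1{5\eta L}\left(\frac{Ns_n^2}{n\,s_\star^2}\right)^{1/3},
\end{equation}
where $\eta$ is the stepsize, and we set $w_n=0$ if $s_n=0$.
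The windows are non-increasing in $n$, and Definition~\ref{def:noise} gives
\begin{equation}\label{eq:window-sums}
    \sum_{n=1}^N n w_n^2\le\frac{N^2}{25\eta^2L^2},
    \qquad
    \sum_{n:\,s_n>0}\frac{s_n^2}{w_n}=5\eta LNs_\star^2 .
\end{equation}

The shape of the filter matters too.
With an ordinary moving average, the lags of all nodes can point in the same direction and add up.
We use Brown's double exponential smoothing \cite{brown}, which has no steady-state lag on linear trends.
We will see that it makes the lags of very different windows almost orthogonal.
The total lag is then controlled by the first sum in \eqref{eq:window-sums}, and the total variance by the second.
The choice \eqref{eq:windows} minimizes the second sum for a given value of the first, which is the origin of the exponent $4/3$.
Algorithm~\ref{alg:main} lists the steps.

\begin{algorithm}[htbp]
    \caption{\algname at Node $n$}\label{alg:main}
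    \begin{algorithmic}[1]
        \STATE Complete the warm-up and compute $w_n$ from \eqref{eq:windows}.
        \STATE Pilot estimate: $\hat g_n\gets$ average of $\lfloor T/h_n\rfloor$ stochastic gradients at $x_0$.
        \STATE Set $x_n(0)\gets x_0$, and set $g_n$, $a_n$ and $b_n$ to $\hat g_n$.
        \FOR{$t$ in $0,\dots,T-1$}
        \STATE If $h_n$ divides $t$, start computing a stochastic gradient at $x_n(t)$.
        \STATE If $h_n$ divides $t+1$, store the finished gradient in $g_n$.
        \STATE Filter: $a_n\gets(w_na_n+g_n)/(1+w_n)$, then $b_n\gets(w_nb_n+a_n)/(1+w_n)$.
        \STATE $m_n(t)\gets2a_n-b_n$.
        \STATE Obtain $x_n(t+1)$ by gossip or by relays, as in Section~\ref{sec:delays}.
        \ENDFOR
    \end{algorithmic}
\end{algorithm}

\subsection{Incorporating delays}\label{sec:delays}
The filtered gradients can be combined in two ways.
Neither uses acknowledgments or prior knowledge of out-degrees.

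\emph{Gossip mode.}
This is the communication step of \dtgo.
Take a row-stochastic gossip matrix of the graph, with positive diagonal, and let $W$ be its extension in which each delayed link becomes a path of virtual nodes.
Then $W^k$ converges geometrically to $W^\infty=\one\pi^\top$, where $\pi$ is a probability vector that is positive at the non-virtual nodes \cite[Props.~III.1 and III.2]{dtgo}.
Let $D$ be diagonal, with entry $1/(N\pi_n)$ at non-virtual nodes and $1$ at virtual nodes.
Stack the models as the rows of $X(t)$, all equal to $x_0$ at $t=0$.
Stack the $m_n(t)$ as the rows of $M(t)$, with zero rows at virtual nodes.
With $\tau_g\ge1$ gossip steps per iteration, the update is
\begin{equation}\label{eq:gossip}
    X(t+1)=W^{\tau_g}\bigl(X(t)-\eta DM(t)\bigr).
\end{equation}
In this mode, $x(t)\coloneqq X(t)^\top\pi$ denotes the weighted average of the models, and
\[
    \Gamma\coloneqq\sum_{k\ge1}\norm{(W^{k\tau_g}-W^\infty)D}_2<\infty .
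\]
The bound \eqref{eq:dtgo} requires $\norm{W^{\tau_g}-W^\infty}_2^2\le1-c<1$.
In that case $\Gamma\le2\norm{D}_2/c$, because $W^{k\tau_g}-W^\infty=(W^{\tau_g}-W^\infty)^k$.

\emph{Relay mode.}
Here messages follow spanning trees, as in \cite{relaysum,amelie}.
In the warm-up, each node also attaches its incoming links and their delays to its dictionary entry, so that all nodes learn the graph.
They choose a root $o$, a shortest-path tree out of $o$, and a shortest-path tree into $o$, with link lengths $\tau_{mn}$.
Let $d_n^\downarrow$ be the distance from $o$ to $n$, and $d_n^\uparrow$ the distance from $n$ to $o$.
In round $t$, Node $n$ broadcasts $x_n(t)$ and
\[
    v_n(t)\coloneqq m_n(t)+\sum_{k}v_k(t-\tau_{kn}),
\]
where $k$ ranges over its children in the incoming tree.
The root subtracts $\eta v_o(t)/N$ from its model.
Every other node copies the model it receives from its parent in the outgoing tree.
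For $t<0$ we use $x_n(t)=x_0$ and $m_n(t)=\hat g_n$, and we start the relays $\max_n d_n^\uparrow$ rounds before round $0$.
In this mode, $x(t)\coloneqq x_o(t)$, and for $t\ge0$,
\begin{equation}\label{eq:relay}
    x(t+1)=x(t)-\frac\eta N\sum_{n=1}^N m_n(t-d_n^\uparrow),
    \qquad x_n(t)=x(t-d_n^\downarrow).
\end{equation}
We call $r_n\coloneqq d_n^\downarrow+d_n^\uparrow+2h_n$ the response time of Node $n$, and write $\bar r\coloneqq\frac1N\sum_n r_n$.

\section{Performance bounds and proof of convergence}
We begin with the properties of the filters.
We then prove the convergence rate, and finally the matching lower bound.

\subsection{Filter properties}
Sequences in this subsection are indexed by $t=0,\dots,T-1$ and are zero at negative times.
Write $\norm{u}_T^2\coloneqq\sum_{t=0}^{T-1}\norm{u(t)}^2$ and $(\partial u)(t)\coloneqq u(t)-u(t-1)$.
Define the operators
\[
    A_n\coloneqq(I+w_n\partial)^{-1},\qquad H_n\coloneqq2A_n-A_n^2=I-(I-A_n)^2 .
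\]
Let $g_n(t)$ be the value of $g_n$ used in iteration $t$, and view $\hat g_n$ as a constant sequence.
Lines 7 and 8 of Algorithm~\ref{alg:main} then read
\begin{equation}\label{eq:filter}
    m_n=\hat g_n+H_n(g_n-\hat g_n).
\end{equation}
Item (iii) below is an almost-orthogonality estimate in the spirit of Cotlar \cite{cotlar}.

\begin{proposition}\label{prop:filter}
    For any windows $w_n\ge0$ and any sequences $u,u_1,\dots,u_N$:
    \begin{enumerate}[(i)]
        \item $\norm{(I-H_n)u}_T\le\norm{u}_T$ and $\norm{H_nu}_T\le2\norm{u}_T$.
        \item If $u$ is the indicator of a single time, then $\norm{H_nu}_T^2\le4/(1+2w_n)$.
        \item $\displaystyle\Bigl\lVert\sum_{n}(I-H_n)u_n\Bigr\rVert_T^2\le\sum_{k,n}\min\{w_k,w_n\}^2\norm{\partial u_k}_T\norm{\partial u_n}_T$.
    \end{enumerate}
\end{proposition}
\begin{IEEEproof}
    All the operators are causal convolutions with summable kernels.
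    We may therefore extend their inputs by zero after time $T-1$, bound the output norm by its norm over all of $\Z$, and apply Parseval's identity.
    At frequency $\omega$, the operator $\partial$ multiplies by $\delta=1-e^{-i\omega}$.
    Since $\operatorname{Re}\delta\ge0$,
    \begin{equation}\label{eq:symbols}
        \left|\frac1{1+w_n\delta}\right|\le1,\qquad\left|\frac{w_n\delta}{1+w_n\delta}\right|\le1 .
    \end{equation}
    These are the multipliers of $A_n$ and $I-A_n$, which proves (i).

    The kernel of $A_n$ is $w_n^t/(1+w_n)^{t+1}$, and its squares sum to $1/(1+2w_n)$.
    Item (ii) follows from $H_n=(I+(I-A_n))A_n$.

    For (iii), write $(I-H_n)u_n=B_nq_n$, where $q_n$ is $\partial u_n$ truncated after time $T-1$, and $B_n$ has multiplier $\widehat B_n=w_n^2\delta/(1+w_n\delta)^2$.
    By \eqref{eq:symbols},
    \[
        |\widehat B_k|\,|\widehat B_n|=w_k^2\left|\frac1{1+w_k\delta}\right|^2\left|\frac{w_n\delta}{1+w_n\delta}\right|^2\le w_k^2 ,
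    \]
    and by symmetry the product is also at most $w_n^2$.
    Hence the inner product over $\Z$ satisfies $|\langle B_kq_k,B_nq_n\rangle|\le\min\{w_k,w_n\}^2\norm{q_k}_T\norm{q_n}_T$.
    Summing over $k$ and $n$ proves (iii).
\end{IEEEproof}

\subsection{\algname's convergence rate}
We use the assumptions of \cite{dtgo}, without the bound on second moments.

\begin{assumption}\label{ass:f}
    Every $\nabla f_n$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F_0$.
    Each oracle call uses a fresh independent sample $\xi$, and for all $x$,
    \[
        \E\,\nabla F_n(x,\xi)=\nabla f_n(x),\qquad\E\norm{\nabla F_n(x,\xi)-\nabla f_n(x)}^2\le\sigma_n^2 .
    \]
\end{assumption}

\begin{theorem}\label{th:upper}
    Consider any strongly connected directed graph with any fixed delays, and let Assumption~\ref{ass:f} hold.
    \begin{enumerate}[(a)]
        \item In relay mode, let $T\ge\max_n r_n$ and $\eta=\min\bigl\{\frac1{7L\bar r},\ \bigl(\frac{NF_0}{15Ls_\star^2T}\bigr)^{1/2}\bigr\}$. Then
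              \[
                  \frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x(t))}^2\le16\,s_\star\sqrt{\frac{LF_0}{NT}}+\frac{54\,\bar s^2}{NT}+\frac{14\,\bar rLF_0}{T}.
              \]
        \item In gossip mode, suppose also that $h_n=1$ and $\E\norm{\nabla F_n(x,\xi)}^2\le G^2$ for all $n$ and $x$.
              For all $\tau_g\ge1$ and $T\ge1$ there is a stepsize for which
              \[
                  \frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x(t))}^2=\mathcal O\left(s_\star\sqrt{\frac{LF_0}{NT}}+\left(\frac{\Gamma GLF_0}{T}\right)^{2/3}+\frac{\bar s^2}{NT}+\frac{LF_0}{T}\right).
              \]
    \end{enumerate}
\end{theorem}
\begin{IEEEproof}
    We show that both modes have the form
    \begin{equation}\label{eq:common}
        x(0)=x_0,\qquad x(t+1)=x(t)-\eta\,m(t),\qquad m=\frac1N\sum_{n=1}^N\bigl[\hat g_n+H_n(\tilde g_n-\hat g_n)\bigr],
    \end{equation}
    where $\tilde g_n(t)$ is either $\hat g_n$ or a stochastic gradient of $f_n$.
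    Let $y_n(t)$ be the point at which $\tilde g_n(t)$ was evaluated, and put $\mathcal D\coloneqq\frac1N\sum_n\norm{y_n-x}_T$.
    Lemma~\ref{lem:descent} below shows that, for $\eta\le1/(2L)$,
    \begin{equation}\label{eq:master}
        \frac1T\,\E\norm{\nabla f(x)}_T^2\le\frac{2F_0}{\eta T}+\frac{30\eta Ls_\star^2}{N}+\frac{54\bar s^2}{NT}
        +\frac1T\,\E\left(12L^2\mathcal D^2-\tfrac14\norm{m}_T^2\right)_+ .
    \end{equation}

    (a) The filters commute with time shifts.
    By \eqref{eq:relay} and \eqref{eq:filter}, the form \eqref{eq:common} holds with $\tilde g_n(t)=g_n(t-d_n^\uparrow)$ for $t\ge d_n^\uparrow$, and $\tilde g_n(t)=\hat g_n$ before that.
    A stored gradient was started fewer than $2h_n$ rounds earlier, and the pilot estimate is replaced within $h_n$ rounds.
    Thus $y_n(t)=x(t')$ for some $t'$ with $\max\{0,t-r_n\}\le t'\le t$, and
    \[
        \norm{y_n(t)-x(t)}\le\eta\sum_{k=1}^{\min\{t,r_n\}}\norm{m(t-k)}.
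    \]
    The triangle inequality gives $\mathcal D\le\eta\bar r\norm{m}_T$.
    Since $\eta L\bar r\le1/7$ and $12/49<1/4$, the last term of \eqref{eq:master} is zero.
    Substituting $\eta$ and using $4\sqrt{15}<16$ proves (a).

    (b) Multiplying \eqref{eq:gossip} by $\pi^\top$ gives \eqref{eq:common} with $\tilde g_n=g_n$ and $y_n=x_n$.
    Unrolling \eqref{eq:gossip} gives
    \[
        X(t)-W^\infty X(t)=-\eta\sum_{k=1}^t(W^{k\tau_g}-W^\infty)D\,M(t-k).
    \]
    Both $a_n$ and $b_n$ are convex combinations of stochastic gradients with deterministic weights, so $\E\norm{m_n(t)}^2\le9G^2$.
    Minkowski's inequality yields $\E\norm{X(t)-W^\infty X(t)}_F^2\le9N\eta^2\Gamma^2G^2$.
    Hence $\E\mathcal D^2\le9T\eta^2\Gamma^2G^2$, and the last term of \eqref{eq:master} is at most $108\eta^2L^2\Gamma^2G^2$.
    The claim follows with
    \[
        \eta=\min\left\{\frac1{2L},\ \left(\frac{NF_0}{15Ls_\star^2T}\right)^{1/2},\ \left(\frac{F_0}{L^2\Gamma^2G^2T}\right)^{1/3}\right\}.
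    \]
\end{IEEEproof}

The root mean square $\bar s$ now enters only at order $1/T$.
If $\bar s^2/(NT)\le LF_0$, that term is at most the leading term of \eqref{eq:dtgo}.
Otherwise, \eqref{eq:dtgo} says no more than the bound $\norm{\nabla f(x_0)}^2\le2LF_0$, which holds by smoothness.
So, by \eqref{eq:means}, part (b) is never worse than \eqref{eq:dtgo} in order whenever the latter is informative.
The pilot estimate only doubles the number of gradient evaluations.

It remains to prove the lemma used above.

\begin{lemma}\label{lem:descent}
    Let Assumption~\ref{ass:f} hold, let $T\ge\max_n h_n$ and $0<\eta\le1/(2L)$, and let $x$ follow \eqref{eq:common} with the windows \eqref{eq:windows}.
    Suppose that each $\tilde g_n(t)$ is, according to a deterministic schedule, either $\hat g_n$ or one of at most $T/h_n$ further stochastic gradients.
    Suppose that each of those is used for at most $h_n$ values of $t$.
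    Then \eqref{eq:master} holds.
\end{lemma}
\begin{IEEEproof}
    Let $e\coloneqq m-\nabla f(x)$.
    Smoothness and the identity $2\langle\nabla f,m\rangle=\norm{\nabla f}^2+\norm{m}^2-\norm{e}^2$ give the standard inequality (see, e.g., \cite{page})
    \[
        f(x(t+1))\le f(x(t))-\frac\eta2\Bigl(\norm{\nabla f(x(t))}^2+(1-\eta L)\norm{m(t)}^2-\norm{e(t)}^2\Bigr).
    \]
    Summing over $t$,
    \begin{equation}\label{eq:descent}
        \norm{\nabla f(x)}_T^2+\tfrac12\norm{m}_T^2\le\frac{2F_0}\eta+\norm{e}_T^2 .
    \end{equation}
    Put $u_n(t)\coloneqq\nabla f_n(x(t))-\nabla f_n(x_0)$, $\varepsilon_n\coloneqq\hat g_n-\nabla f_n(x_0)$ and $\zeta_n(t)\coloneqq\tilde g_n(t)-\nabla f_n(y_n(t))$.
    By linearity, $e=e_1+e_2+e_3$, where
    \begin{align*}
        e_1&=-\frac1N\sum_n(I-H_n)u_n, &
        e_2&=\frac1N\sum_nH_n\bigl(\nabla f_n(y_n)-\nabla f_n(x)\bigr), &
        e_3&=\frac1N\sum_n\bigl[H_n\zeta_n+(I-H_n)\varepsilon_n\bigr].
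    \end{align*}

    For the first term, smoothness gives $\norm{\partial u_n}_T\le\eta L\norm{m}_T$.
    The windows are non-increasing, so $\sum_{k,n}\min\{w_k,w_n\}^2=\sum_n(2n-1)w_n^2$.
    Proposition~\ref{prop:filter}(iii) and \eqref{eq:window-sums} then give $\norm{e_1}_T^2\le\frac2{25}\norm{m}_T^2$.

    For the second term, Proposition~\ref{prop:filter}(i) gives $\norm{e_2}_T\le2L\mathcal D$.

    The sequence $Ne_3$ is a sum of oracle errors, each multiplied by a deterministic scalar sequence.
    Errors of distinct calls are uncorrelated, since they are martingale differences when the calls are ordered by starting time.
    Their contributions to $\E\norm{Ne_3}_T^2$ therefore add.
    By Proposition~\ref{prop:filter}(i), the sequence multiplying $\varepsilon_n$ has norm at most $3\sqrt T$, counting its appearances in $\zeta_n$.
    Also, $\E\norm{\varepsilon_n}^2\le\sigma_n^2/\lfloor T/h_n\rfloor\le2s_n^2/T$.
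    By Proposition~\ref{prop:filter}(ii), the sequence multiplying any other error of Node $n$ has squared norm at most $4h_n^2/(1+2w_n)$.
    There are at most $T/h_n$ such errors.
    Using \eqref{eq:window-sums},
    \[
        \E\norm{e_3}_T^2\le\frac1{N^2}\sum_n\left(18s_n^2+\frac{4Ts_n^2}{1+2w_n}\right)\le\frac{18\bar s^2}N+\frac{10T\eta Ls_\star^2}N .
    \]

    Finally, insert $\norm{e}_T^2\le3\sum_i\norm{e_i}_T^2$ into \eqref{eq:descent}, use $\frac12-\frac6{25}>\frac14$, and take expectations.
\end{IEEEproof}

\subsection{Lower bound}
The hard instance has one scalar variable $z$, which we call the clock, and many hidden unit vectors, which we call keys.
Each group of nodes owns a set of keys, and the clock selects one key per group.
If the model does not match that key, the gradient has a component in that key's own coordinates.
If the model matches it, the gradient has a component along the clock.
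Components of the first kind add in squares across groups, while those of the second kind add linearly.
Balancing the two will produce the exponent $4/3$ again.

We first describe the function associated with one group.
Fix an even $C^\infty$ function $\psi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, is non-increasing on $[0,\infty)$, and has $|\psi'|\le3$.
For an integer $K\ge2$, let
\[
    \beta(z)\coloneqq\sum_{i\in\Z}\psi(z-iK),\qquad
    \kappa(z)\coloneqq2+\int_0^z\bigl(\beta(v)-\bar\beta\bigr)\,dv,\qquad
    \chi(z)\coloneqq\int_0^z\psi(v/4)\,dv,
\]
where $\bar\beta\coloneqq K^{-1}\int\psi\le2/K$.
The functions $\beta$ and $\kappa$ are $K$-periodic, with $0\le\beta\le1$ and $0\le\kappa\le4$.
Also, $0\le\chi'\le1$, $\chi'=1$ on $[-2,2]$, and $|\chi(z)|\le\min\{|z|,4\}$.

Given unit vectors $u_1,\dots,u_K\in\R^Q$, define for $z\in\R$ and $y=(y_1,\dots,y_K)\in(\R^Q)^K$
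\begin{align*}
    \rho(z,y)&\coloneqq\sum_{k=1}^K\Bigl[\tfrac12\norm{y_k}^2-13\,\kappa(z-k)\,\psi\bigl(2\norm{y_k-u_k}\bigr)\Bigr],\\
    \varphi(z,y)&\coloneqq-\sum_{k=1}^K\beta(z-k)\,\chi\bigl(\langle u_k,y_k\rangle\bigr).
\end{align*}
We say that $y$ \emph{matches} key $k$ if $\norm{y_k-u_k}<\frac12$.
Let $\nu(y)$ be the fraction of the $K$ keys that $y$ matches.

\begin{proposition}\label{prop:gadget}
    Let $0<\theta\le1$ and $\Phi(z,y)\coloneqq\rho(z,y)+\theta^{-1}\varphi(z,\theta y)$.
    There is a universal constant $C_0\ge1$ such that, at every point:
    \begin{enumerate}[(i)]
        \item $\norm{\nabla^2\rho}_2$, $\norm{\nabla^2\varphi}_2$ and $\norm{\nabla\varphi}$ are at most $C_0$.
        \item $\Phi\ge-53K$, while $\Phi(0,0)=0$.
        \item $-\partial_z\Phi\ge1-58\norm{\nabla_y\Phi}-26\,\nu(y)$.
    \end{enumerate}
\end{proposition}
\begin{IEEEproof}
    Call $k$ \emph{active} at $z$ if $z-k$ is at distance less than $1$ from $K\Z$.
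    At most two indices are active, and $\beta(z-k)$ vanishes with all its derivatives for the others.
    This proves the bounds on $\varphi$.
    It also gives $\sum_k|\kappa'(z-k)|\le4$ and $\sum_k|\kappa''(z-k)|\le6$, which bound the row and column of $\nabla^2\rho$ that belong to $z$.
    The rest of $\nabla^2\rho$ is block diagonal with uniformly bounded blocks.
    This proves (i).

    The $k$-th summand of $\Phi$ is at least $\frac12\norm{y_k}^2-52-\norm{y_k}\ge-53$, and it vanishes at $y_k=0$.
    This proves (ii).

    For (iii), put $g\coloneqq\norm{\nabla_y\Phi}$.
    Differentiating,
    \begin{equation}\label{eq:grad-y}
        \nabla_{y_k}\Phi=y_k-\beta(z-k)\,\chi'\bigl(\theta\langle u_k,y_k\rangle\bigr)u_k+\lambda_k(y_k-u_k),
    \end{equation}
    where $\lambda_k\ge0$, and $\lambda_k=0$ unless key $k$ is matched.
    If $\norm{y_k}>2$, then $\lambda_k=0$ and $g\ge\norm{y_k}-1>1$.
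    In particular, $\norm{y_k}\le2+g$ for every $k$.

    Choose an index $i$ with $\beta(z-i)=1$, which exists because $z$ is within $\frac12$ of an integer.
    If $g<\frac14$, then $\norm{y_i}\le2$, and \eqref{eq:grad-y} becomes $\nabla_{y_i}\Phi=(1+\lambda_i)(y_i-u_i)$.
    Hence $\norm{y_i-u_i}<\frac14$ and $\psi(2\norm{y_i-u_i})=1$.
    It follows that $\psi(2\norm{y_i-u_i})\ge1-4g$, whatever the value of $g$.
    Therefore
    \begin{align*}
        -\partial_z\Phi
        &=13\sum_k\bigl(\beta(z-k)-\bar\beta\bigr)\psi\bigl(2\norm{y_k-u_k}\bigr)+\frac1\theta\sum_k\beta'(z-k)\,\chi\bigl(\theta\langle u_k,y_k\rangle\bigr)\\
        &\ge13(1-4g)-26\,\nu(y)-6(2+g)=1-58g-26\,\nu(y).
    \end{align*}
\end{IEEEproof}

In $T$ rounds, Node $n$ completes at most $T/h_n$ oracle calls.
We impose no other restriction.
A \emph{$T$-budget algorithm} is any randomized procedure that makes at most $T/h_n$ calls to the oracle of each Node $n$ and returns a point $\hat x$.
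It may choose the order of the calls and the query points using all previous answers.
This covers every decentralized algorithm that runs for $T$ rounds on any network.
The proof below uses an oracle that is informative only with small probability, a device due to Arjevani et al.\ \cite{arjevani}.

\begin{theorem}\label{th:lower}
    There is a universal constant $c_0>0$ with the following property.
    Fix any $N,T\ge1$, any $L,F_0>0$, and any $\sigma_n\ge0$ and $h_n\ge1$.
    In every sufficiently large dimension, and for every $T$-budget algorithm, some instance satisfying Assumption~\ref{ass:f} has
    \[
        \E\norm{\nabla f(\hat x)}^2\ge c_0\min\left\{LF_0,\ s_\star\sqrt{\frac{LF_0}{NT}}+\frac{\bar s^2}{NT}\right\}.
    \]
\end{theorem}
\begin{IEEEproof}
    We may assume that $x_0=0$ and $s_1>0$.

    \emph{Step 1: groups and weights.}
    Let $\mathcal N_0=\{1\}$, and let $\mathcal N_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le\log_2N$.
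    Put
    \[
        \gamma_j\coloneqq\frac{2^j}N,\qquad
        S\coloneqq\Bigl(\sum_j(\gamma_js_{2^j})^{4/3}\Bigr)^{3/4},\qquad
        \theta_j\coloneqq\Bigl(\frac{\gamma_js_{2^j}}S\Bigr)^{2/3}.
    \]
    Group $j$ has between $\gamma_jN/2$ and $\gamma_jN$ nodes, all with $s_n\ge s_{2^j}$.
    We have
    \begin{equation}\label{eq:groups}
        \sum_j\theta_j^2=1,\qquad\sum_j\gamma_j\le2,\qquad\sum_j\gamma_js_{2^j}^2\le2\bar s^2,\qquad s_\star\le2^{1/4}S .
    \end{equation}
    For the last inequality, bound $n^{1/3}s_n^{4/3}$ by $2^{(j+1)/3}s_{2^j}^{4/3}$ when $2^j\le n<2^{j+1}$.
    Set $L_0\coloneqq L/(12C_0)$ and $C_1\coloneqq1664\,C_0^2$, and define $\alpha>0$ by
    \begin{equation}\label{eq:alpha}
        \alpha^4\coloneqq\frac{L_0F_0S^2}{106\,C_1NT}.
    \end{equation}
    By \eqref{eq:groups}, $s_\star\sqrt{LF_0/(NT)}=\mathcal O(\alpha^2)$.
    It thus suffices to prove a lower bound of order $\min\{LF_0,\bar s^2/(NT)\}$ when $\alpha^2<8\bar s^2/(NT)$, and one of order $\alpha^2$ otherwise.

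    \emph{Step 2: the case $\alpha^2<8\bar s^2/(NT)$.}
    Let $\lambda\coloneqq\min\{2LF_0,\bar s^2/(4NT)\}^{1/2}$, let $v$ be a fixed unit vector, and let $\varsigma$ be a uniform random sign.
    Take
    \[
        f_n(x)=\frac L2\norm{x}^2-\varsigma\lambda\frac{s_n^2}{\bar s^2}\langle v,x\rangle,
    \]
    and add Gaussian noise of variance $\sigma_n^2$ along $v$ to the gradients.
    Then $\nabla f(x)=Lx-\varsigma\lambda v$ and $f(0)-\inf f=\lambda^2/(2L)\le F_0$.
    Nodes with $\sigma_n=0$ carry no information about $\varsigma$.
    The Kullback--Leibler divergence between the observations under the two signs is at most
    \[
        \sum_{n:\,s_n>0}\frac T{h_n}\cdot\frac{2\lambda^2s_n^4}{\bar s^4\sigma_n^2}=\frac{2NT\lambda^2}{\bar s^2}\le\frac12 .
    \]
    By Pinsker's inequality, their total variation distance is at most $\frac12$.
    So $\varsigma\langle v,\hat x\rangle\le0$ with probability at least $\frac14$, and one of the two signs gives $\E\norm{\nabla f(\hat x)}^2\ge\lambda^2/4$.

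    \emph{Step 3: the instance for $\alpha^2\ge8\bar s^2/(NT)$.}
    Let $\mathcal J$ be the set of $j$ that satisfy both
    \[
        \theta_j^2\ge\frac{\gamma_j}8\qquad\text{and}\qquad\theta_j^2\ge\frac{\gamma_js_{2^j}^2}{NT\alpha^2}.
    \]
    By \eqref{eq:groups}, the weights $\theta_j^2$ that fail the first condition sum to at most $\frac14$, and so do those that fail the second.
    Hence $\sum_{j\in\mathcal J}\theta_j^2\ge\frac12$.
    From now on, $j$ ranges over $\mathcal J$.
    Define
    \[
        \mu_j\coloneqq\frac{NT\alpha^2\theta_j^2}{\gamma_js_{2^j}^2}\ge1,\qquad
        K_j\coloneqq\lceil C_1\mu_j\rceil,\qquad
        \ell_j\coloneqq\frac{\theta_j\alpha}{\gamma_jL_0},\qquad
        E_j\coloneqq\theta_j^2\alpha\ell_j .
    \]
    Group $j$ receives $K_j$ keys.
    All keys are drawn independently and uniformly from the standard basis of $\R^Q$, where $Q\coloneqq208(NT+1)$.
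    Let $\rho_j$, $\varphi_j$ and $\Phi_j$ be the functions of Proposition~\ref{prop:gadget} for these keys and $\theta=\theta_j$.

    The variable is $x=(z,(y^j)_j)$, with one shared clock $z$ and a separate block $y^j\in(\R^Q)^{K_j}$ for each group.
    Any further coordinates are ignored.
    Set
    \[
        R(x)\coloneqq\sum_jE_j\,\rho_j\Bigl(\frac z{\ell_j},\frac{y^j}{\theta_j\ell_j}\Bigr),\qquad
        P_j(x)\coloneqq\frac{E_j}{\theta_j}\,\varphi_j\Bigl(\frac z{\ell_j},\frac{y^j}{\ell_j}\Bigr).
    \]
    A node $n\in\mathcal N_j$ gets $f_n=R+(N/|\mathcal N_j|)P_j$.
    Every remaining node gets $f_n=R$, with exact gradients.
    Then
    \begin{equation}\label{eq:hard-f}
        f(x)=\sum_jE_j\,\Phi_j\Bigl(\frac z{\ell_j},\frac{y^j}{\theta_j\ell_j}\Bigr).
    \end{equation}
    Active and matched keys are understood in the rescaled variables of \eqref{eq:hard-f}.
    Let $\nu_j(x)$ be the fraction of the keys of group $j$ that $x$ matches.

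    \emph{Step 4: the instance satisfies Assumption~\ref{ass:f}.}
    By Proposition~\ref{prop:gadget}(i) and the first condition defining $\mathcal J$,
    \[
        \norm{\nabla^2R}_2\le C_0L_0\sum_j\frac{\gamma_j}{\theta_j}\le C_0L_0\sum_j\sqrt{8\gamma_j}\le10\,C_0L_0,
        \qquad\norm{\nabla^2P_j}_2\le C_0\gamma_jL_0 .
    \]
    Since $N/|\mathcal N_j|\le2/\gamma_j$, every $f_n$ is smooth with constant $12C_0L_0=L$.
    Next, use Proposition~\ref{prop:gadget}(ii), the bound $K_j\le2C_1\mu_j$, the identity $\gamma_j^2s_{2^j}^2=\theta_j^3S^2$, and \eqref{eq:alpha}:
    \[
        f(0)-\inf f\le106\,C_1\sum_j\mu_jE_j=\frac{106\,C_1NT\alpha^4}{L_0S^2}\sum_j\theta_j^2\le F_0 .
    \]
    The gradient of $(N/|\mathcal N_j|)P_j$ has norm at most $V_j\coloneqq2C_0\theta_j\alpha/\gamma_j$.
    Let the oracle of $n\in\mathcal N_j$ return
    \[
        \nabla R(x)+\frac\xi{p_n}\frac N{|\mathcal N_j|}\nabla P_j(x),\qquad
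        \xi\sim\text{Bernoulli}(p_n),\qquad p_n\coloneqq\min\{1,V_j^2/\sigma_n^2\}.
    \]
    It is unbiased, and its variance is at most $V_j^2(1/p_n-1)\le\sigma_n^2$.

    \emph{Step 5: the output matches few keys.}
    Draw the $\lfloor T/h_n\rfloor$ coins $\xi$ of each node in advance.
    The expected number of coins equal to $1$ in group $j$ is at most
    \[
        \sum_{n\in\mathcal N_j}\frac{TV_j^2}{s_n^2}\le\frac{\gamma_jNTV_j^2}{s_{2^j}^2}=4C_0^2\mu_j .
    \]
    Say that a key of group $j$ is \emph{exposed} if it is active in some call to a node of $\mathcal N_j$ with $\xi=1$.
    Each such call exposes at most two keys.
    The expected fraction of exposed keys in group $j$ is therefore at most $8C_0^2\mu_j/K_j\le1/208$.

    Now fix one key $u$, and condition on all other keys, all coins, and the randomness of the algorithm.
    Consider the reference run in which the two terms that contain $u$, one in $\rho_j$ and one in $\varphi_j$, are deleted from the oracles.
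    This run does not depend on $u$, and it produces at most $NT+1$ points, counting its output.
    A call that neither matches nor exposes $u$ gets the same answer in both runs.

    Suppose that $u$ is never exposed in the real run, but $\hat x$ matches it.
    Then the first point of the real run that matches $u$ is also a point of the reference run.
    A fixed point matches at most one of the $Q$ possible values of $u$, because these are $\sqrt2$ apart.
    So this event has probability at most $(NT+1)/Q=1/208$.
    Adding the two contributions,
    \begin{equation}\label{eq:few}
        \E\,\nu_j(\hat x)\le\frac1{104}\qquad\text{for every }j\in\mathcal J .
    \end{equation}

    \emph{Step 6: the gradient is large.}
    From \eqref{eq:hard-f}, $\partial_zf=\alpha\sum_j\theta_j^2\,\partial_z\Phi_j$ and $\nabla_{y^j}f=\alpha\theta_j\nabla_y\Phi_j$.
    Proposition~\ref{prop:gadget}(iii) gives, at every point,
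    \[
        \norm{\nabla f}\ge-\partial_zf\ge\frac\alpha2-58\sum_j\theta_j\norm{\nabla_{y^j}f}-26\,\alpha\sum_j\theta_j^2\nu_j .
    \]
    By Cauchy--Schwarz, $\sum_j\theta_j\lVert\nabla_{y^j}f\rVert\le\norm{\nabla f}$.
    Together with \eqref{eq:few}, this yields $59\,\E\norm{\nabla f(\hat x)}\ge\alpha/4$.
    Hence $\E\norm{\nabla f(\hat x)}^2\ge\alpha^2/236^2$ on average over the keys, and so also for some fixed choice of keys.
\end{IEEEproof}

The two theorems together determine the optimal rate.

\begin{corollary}\label{cor:minimax}
    Consider any strongly connected directed graph with any fixed delays, and any noise profile with $s_\star>0$.
    Let $T\ge\max\{4\max_n r_n,\ N\bar r^2LF_0/s_\star^2\}$.
    In every sufficiently large dimension, the minimax value of $\E\norm{\nabla f(\hat x)}^2$ after $T$ rounds, under Assumption~\ref{ass:f}, is
    \[
        \Theta\left(\min\left\{LF_0,\ s_\star\sqrt{\frac{LF_0}{NT}}+\frac{\bar s^2}{NT}\right\}\right),
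    \]
    with universal constants.
\end{corollary}
\begin{IEEEproof}
    The lower bound is Theorem~\ref{th:lower}, and returning $x_0$ achieves $2LF_0$.
    For the other upper bound, run the relay mode for $\lfloor T/4\rfloor$ iterations and return an iterate whose index is drawn uniformly in advance.
    The pilot estimate, the early start of the relays, the main loop, and the delivery of the output each take at most $T/4$ rounds.
    The condition on $T$ makes the last term of Theorem~\ref{th:upper}(a) smaller than the first.
\end{IEEEproof}

\section{Examples}
Table~\ref{tab:examples} evaluates the averages in \eqref{eq:means} for several noise profiles.
Its last column is the factor saved in the number of rounds at high accuracy, compared with the leading term of centralized SGD.
With equal noise there is no gain, in agreement with \cite{arjevani,lu,liang}.
The third row shows that one node can be $N$ times noisier than the others without changing the order of the leading term.
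The last row shows that the arithmetic mean does not give the optimal rate when each $f_n$ is $L$-smooth.

\begin{table}[htbp]
    \centering
    \caption{Orders of magnitude of the noise averages for large $N$.}\label{tab:examples}
    \begin{tabular}{lcccc}
        \toprule
        Noise profile & $\bar s$ & $\frac1N\sum_n s_n$ & $s_\star$ & $\bar s^2/s_\star^2$\\
        \midrule
        $s_n=1$ & $1$ & $1$ & $1$ & $1$\\
        $s_n=1$ for $n\le k$, otherwise $0$ & $\sqrt{k/N}$ & $k/N$ & $k/N$ & $N/k$\\
        $s_1=N$, otherwise $1$ & $\sqrt N$ & $1$ & $1$ & $N$\\
        $s_n=n^{-a}$, fixed $a\in(\frac12,1)$ & $N^{-1/2}$ & $N^{-a}$ & $N^{-a}$ & $N^{2a-1}$\\
        $s_n=1/n$ & $N^{-1/2}$ & $(\log N)/N$ & $(\log N)^{3/4}/N$ & $N/(\log N)^{3/2}$\\
        \bottomrule
    \end{tabular}
\end{table}

The gain also appears when all nodes have the same variance $\sigma^2$ but different speeds.
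Let $\Delta$ be the diameter of the graph with lengths $\tau_{mn}$.
To reach $\E\norm{\nabla f(\hat x)}^2\le\epsilon$, with $\epsilon\le LF_0$, Amelie SGD \cite{amelie} takes time of order
\[
    \frac{LF_0\sigma^2}{N\epsilon^2}\cdot\frac1N\sum_{n=1}^N h_n+\frac{LF_0}\epsilon\Bigl(\Delta+\max_n h_n\Bigr).
\]
By Theorem~\ref{th:upper}(a), \algname takes
\[
    \mathcal O\left(\frac{LF_0s_\star^2}{N\epsilon^2}+\frac{\bar s^2}{N\epsilon}+\frac{LF_0\bar r}\epsilon+\max_n r_n\right)
\]
rounds, which is never of larger order under Assumption~\ref{ass:f}.
By \eqref{eq:means}, the mean computing time in the leading term is replaced by at most $\bigl(\frac1N\sum_n\sqrt{h_n}\bigr)^2$.
For instance, if $h_1=N^2$ and all other $h_n$ equal $1$, the leading term drops by a factor of order $N$.
This is consistent with the lower bound in \cite{amelie}, whose problem class requires only $f$ to be $L$-smooth.

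\section{Conclusions}
We have determined the optimal leading term for decentralized non-convex optimization with smooth local objectives and unequal noise.
It is governed by the Lorentz $\ell_{1,4/3}$ norm of the noise levels, on every strongly connected directed network with fixed delays.
Adding a pilot estimate and a local filter to \dtgo is enough to attain it.
The method needs known bounds on the variances, and we do not claim that its network-dependent term is optimal on every graph.

\begin{thebibliography}{18}
\bibitem{tsitsiklis} J.~N. Tsitsiklis, ``Problems in decentralized decision making and computation,'' Ph.D. dissertation, MIT, 1984.
\bibitem{nedic} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, 2009.
\bibitem{sgp} M.~Assran, N.~Loizou, N.~Ballas, and M.~Rabbat, ``Stochastic gradient push for distributed deep learning,'' in \emph{Proc. ICML}, 2019.
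\bibitem{mai} V.~S. Mai and E.~H. Abed, ``Distributed optimization over weighted directed graphs using row stochastic matrix,'' in \emph{Proc. American Control Conf.}, 2016.
\bibitem{dtgo} T.~Ortega and H.~Jafarkhani, ``Decentralized optimization in networks with arbitrary delays,'' in \emph{Proc. IEEE ICC}, 2024, arXiv:2401.11344.
\bibitem{dtgo-tv} T.~Ortega and H.~Jafarkhani, ``Decentralized optimization in time-varying networks with arbitrary delays,'' arXiv:2405.19513, 2024.
\bibitem{liang} L.~Liang, X.~Chen, G.~Luo, and K.~Yuan, ``Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks,'' in \emph{Proc. ICML}, 2025, arXiv:2506.04600.
\bibitem{lu} Y.~Lu and C.~De~Sa, ``Optimal complexity in decentralized training,'' in \emph{Proc. ICML}, 2021.
\bibitem{amelie} A.~Tyurin and P.~Richt\'arik, ``On the optimal time complexities in decentralized stochastic asynchronous optimization,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2405.16218.
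\bibitem{leon} A.~Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, 2023.
\bibitem{chen} H.~Chen, K.~Wei, and L.~Luo, ``Decentralized non-convex stochastic optimization with heterogeneous variance,'' arXiv:2602.11789, 2026.
\bibitem{lan} G.~Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{cutkosky} A.~Cutkosky and H.~Mehta, ``Momentum improves normalized SGD,'' in \emph{Proc. ICML}, 2020.
\bibitem{brown} R.~G. Brown, \emph{Smoothing, Forecasting and Prediction of Discrete Time Series}. Prentice-Hall, 1963.
\bibitem{relaysum} T.~Vogels, L.~He, A.~Koloskova, S.~P. Karimireddy, T.~Lin, S.~U. Stich, and M.~Jaggi, ``RelaySum for decentralized deep learning on heterogeneous data,'' in \emph{Proc. NeurIPS}, 2021.
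\bibitem{cotlar} M.~Cotlar, ``A combinatorial inequality and its applications to $L^2$-spaces,'' \emph{Rev. Mat. Cuyana}, vol.~1, 1955.
\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proc. ICML}, 2021.
\end{thebibliography}

\end{document}
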